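# A SHORT PROOF OF THE CHOW–TSITSIKLIS LOWER BOUND FOR MULTIGRID FIXED–POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a model of Chow and Tsitsiklis in which an iteration at grid–level $h\in(0,1]$ has contraction factor $1-f_1h^q$, cost $f_2h^{-r}$, and discretization error at most $f_3h^s$, where $q,r\ge0$, $s,f_2>0$, and $0<f_1\le1\le f_3$. An algorithm is a sequence of grid–levels chosen in advance. Their main theorem states that, on a metric space containing an isometric copy of $[0,1]$, the cost of guaranteeing accuracy $\epsilon$ is $\Omega\big((f_2/f_1)(f_3/\epsilon)^{(q+r)/s}\big)$. We prove this theorem using an instance made of only two mappings, one of them constant. On this instance, the output of every algorithm has a closed form, and the bound follows from Bernoulli's inequality. The proof gives an explicit constant for all $\epsilon\le1/2$. It also covers the case $q=0$, in which a lemma of the original proof fails.

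## I. INTRODUCTION

A fixed–point problem can often be discretized on many grids, with coarse grids offering cheap iterations and fine grids offering accurate ones. A *one–way multigrid* algorithm visits the grids from coarse to fine and never returns. Chow and Tsitsiklis [CT90] asked whether a more elaborate schedule can do better when nothing is known about the problem except the following:

1. The iteration at grid–level $h$ converges geometrically, at rate $1-f_1h^q$ or faster.
2. Its limit is within $f_3h^s$ of the desired solution.
3. One iteration costs $f_2h^{-r}$.

Their main result [CT90, Theorem 6.1] assumes that the underlying metric space contains an isometric copy of $[0,1]$. It states that any schedule guaranteeing accuracy $\epsilon$ has cost

$$\Omega\left(\frac{f_2}{f_1}\left(\frac{f_3}{\epsilon}\right)^{(q+r)/s}\right), \tag{1.1}$$

uniformly over $f_1\in(0,1]$, $f_2>0$, and $f_3\ge1$. When $q+r>0$, a one–way algorithm attains this bound.

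The proof in [CT90] follows the trajectory of a scalar iteration whose slope and fixed point both vary with $h$. A lemma shows that, for small $\epsilon$, the trajectory cannot jump over the interval $[4\epsilon,5\epsilon]$. One then takes the last visit to that interval, shows that all later downward steps use fine grids, and counts those steps, treating the case of a single step separately. A final argument passes from $[0,1]$ to a general metric space.

In this paper, we choose an instance that makes the analysis of trajectories unnecessary. *Every coarse iteration sends the iterate back to the starting point, and every fine iteration multiplies it by the same number $\beta$.* The starting point is $2\epsilon$ and the solution is $0$. An algorithm that ends with exactly $n$ consecutive fine iterations therefore has error $2\epsilon\beta^n$, and Eq. (1.1) can be read off from $\beta^n\le1/2$.

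We retain from [CT90] the plan of using a one–dimensional instance and multiplying the number of fine iterations by their minimum cost. Making all levels beyond an $\epsilon$–dependent threshold useless is a familiar device in information–based complexity [TWW88]. Paing and Jacot [PJ26, Theorem 7] use it to show that convex optimization with approximate gradients requires at least one expensive query. Here, we must also count the expensive iterations, and the reset to the starting point makes that count immediate.

The closest later result that we know of is due to Weissmann, Wilson, and Zech [WWZ22, Proposition D.1]. In our notation, they consider an affine scalar iteration with $q=0$ and $f_2=f_3=1$, and obtain the lower bound $(f_1/\epsilon)^{r/s}$. This has the correct power of $\epsilon$, but it tends to zero with $f_1$, whereas Eq. (1.1) grows like $1/f_1$. For more general rate, cost, and error functions, [CT90] refers to the thesis [C89], which we have not consulted.

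**Outline**

Section 2 states the model. Section 3 recalls the matching one–way algorithm, for completeness. Section 4 contains the new proof, which uses only the definitions of Section 2. Section 5 comments on its relation to the original proof and on two boundary cases.

## II. THE MODEL OF COMPUTATION

The definitions in this section are those of [CT90]. We fix a metric space $(M,d)$ and write $A^t$ for the $t$–fold composition of a mapping $A:M\to M$. Logarithms are natural unless a base is shown, and $0^0=1$.

**Definition 2.1:** (a) A *problem* is a tuple $P=(K,q,r,s,f_1,f_2,f_3)$ with $K\ge1$, $q\ge0$, $r\ge0$, $s>0$, $f_1\in(0,1]$, $f_2>0$, and $f_3\ge1$.

(b) An *instance* of $P$ consists of a point $x_0^*\in M$ and, for each $h\in(0,1]$, a mapping $A_h:M\to M$ with a fixed point $x_h^*$, such that

$$d(A_h^tx,x_h^*)\le K(1-f_1h^q)^t\,d(x,x_h^*),\qquad \forall x\in M,\quad t=0,1,\ldots, \tag{2.1}$$

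$$d(x_h^*,x_0^*)\le f_3h^s. \tag{2.2}$$

**Definition 2.2:** An *$\epsilon$–approximation algorithm* for $P$ is a finite sequence of grid–levels $h(1),\ldots,h(T)\in(0,1]$, with repetitions allowed, such that every instance of $P$ satisfies

$$d\big(A_{h(T)}\cdots A_{h(1)}x_1^*,\;x_0^*\big)\le\epsilon.$$

Its *cost* is $\sum_{t=1}^Tf_2h(t)^{-r}$. We write $C(P,\epsilon)$ for the infimum of this cost over all such algorithms.

Thus, every algorithm starts at the fixed point $x_1^*$ of the coarsest grid. In the notation $O(\cdot)$ and $\Omega(\cdot)$, the implied constant and the range of $\epsilon$ may depend on $K,q,r,s$, but not on $f_1,f_2,f_3$.

## III. A ONE–WAY ALGORITHM AND ITS COST

This section reproduces the upper bound of [CT90, Section 5], with a slightly different spacing of the grid–levels. Suppose that $p=(q+r)/s$ is positive and that $0<\epsilon\le1/2$. Let

$$h_i=2^{-i/s},\qquad D_i=f_3h_i^s=2^{-i}f_3,\qquad t_i=\left\lceil\frac{\log(5K)}{f_1h_i^q}\right\rceil,$$

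and let $\ell$ be the least integer with $2D_\ell\le\epsilon$. Then $\ell\ge1$ and $2^\ell<4f_3/\epsilon$. Starting from $\hat x_0=x_1^*$, the algorithm computes $\hat x_i=A_{h_i}^{t_i}\hat x_{i-1}$ for $i=1,\ldots,\ell$.

We claim that $d(\hat x_i,x_{h_i}^*)\le D_i$. This is clear for $i=0$. Suppose that it holds for $i-1$. Since $K(1-f_1h_i^q)^{t_i}\le1/5$, Eqs. (2.1)–(2.2) give

$$d(\hat x_i,x_{h_i}^*)\le\tfrac15\big[d(\hat x_{i-1},x_{h_{i-1}}^*)+d(x_{h_{i-1}}^*,x_0^*)+d(x_0^*,x_{h_i}^*)\big]\le\tfrac15\,[2D_i+2D_i+D_i]=D_i.$$

The claim follows, and hence $d(\hat x_\ell,x_0^*)\le2D_\ell\le\epsilon$.

Because $f_1h_i^q\le1$, we have $t_i\le(1+\log(5K))/(f_1h_i^q)$. Adding the costs, we obtain

$$C(P,\epsilon)\le\big(1+\log(5K)\big)\frac{f_2}{f_1}\sum_{i=1}^{\ell}2^{ip}\le\frac{1+\log(5K)}{1-2^{-p}}\cdot\frac{f_2}{f_1}\left(\frac{4f_3}{\epsilon}\right)^{p}. \tag{3.1}$$

## IV. THE LOWER BOUND AND ITS PROOF

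We make the same assumption on the metric space as [CT90].

**Assumption 4.1:** The space $(M,d)$ contains an isometric copy of $[0,1]$, whose points we identify with the corresponding real numbers.

**Theorem 4.1:** Under Assumption 4.1, for every problem $P$ and every $\epsilon\in(0,1/2]$,

$$C(P,\epsilon)\ge\frac{f_2}{2f_1}\left(\frac{f_3}{2\epsilon}\right)^{(q+r)/s}.$$

**Proof:** Define $H\in(0,1]$ by $f_3H^s=2\epsilon$, and let $\beta=1-f_1H^q\in[0,1)$. Let $x_0^*=0$ and, for $x\in M$,

$$A_hx=\begin{cases}2\epsilon, & \text{if } h\ge H \quad\text{(coarse levels)},\\[2pt] \beta\min\{d(x,0),1\}, & \text{if } h<H \quad\text{(fine levels)}.\end{cases} \tag{4.1}$$

At a coarse level, $A_h$ is constant, and its fixed point is $2\epsilon\le f_3h^s$. At a fine level, $A_h$ fixes $0$ and satisfies $d(A_hx,0)\le\beta\,d(x,0)$, where $\beta\le1-f_1h^q$. Thus, Eqs. (2.1)–(2.2) hold at every level, and we have an instance of $P$.

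Run any $\epsilon$–approximation algorithm on this instance, and let $n\ge0$ be the number of consecutive fine iterations with which it ends. The iterate starts at $x_1^*=2\epsilon$, is reset to $2\epsilon$ by each coarse iteration, and is multiplied by $\beta$ at each fine iteration. The output is therefore $2\epsilon\beta^n$, and it must be at most $\epsilon$. By Bernoulli's inequality,

$$\tfrac12\ \ge\ \beta^n\ \ge\ 1-nf_1H^q, \tag{4.2}$$

so that $n\ge1/(2f_1H^q)$. Each of these $n$ iterations costs at least $f_2H^{-r}$, for a total of at least

$$\frac{f_2}{2f_1}H^{-(q+r)}=\frac{f_2}{2f_1}\left(\frac{f_3}{2\epsilon}\right)^{(q+r)/s}.$$

**Q.E.D.**

Theorem 4.1 is Eq. (1.1) with the constant $2^{-1-(q+r)/s}$, and so it gives [CT90, Theorem 6.1] for the entire range of the parameters. Together with Eq. (3.1), it shows that when $q+r>0$, the one–way algorithm is optimal up to a factor depending only on $K,q,r,s$.

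## V. DISCUSSION

The proof locates the expensive iterations as well as counting them. Under the hypotheses of Theorem 4.1, every $\epsilon$–approximation algorithm must *end* with at least $1/(2f_1H^q)$ consecutive iterations at levels finer than $H$. Moreover, each mapping $A_h$ in Eq. (4.1) has Lipschitz constant at most $1-f_1h^q$. The bound therefore remains valid if only ordinary contractions are admitted as instances. We close with three remarks, none of which is needed for the theorem.

### One instance for all accuracies

Our instance depends on $\epsilon$, as Definition 2.2 permits. The instance of [CT90] does not. On $[0,1]$, it is given by $x_0^*=0$, $x_1^*=1$, and

$$A_hx=\min\{1,\ (1-f_1h^q)\,x+f_1h^q\cdot f_3h^s\}. \tag{5.1}$$

Our count transfers to that instance if we follow $y=\min\{x,2\epsilon\}$ in place of the iterate $x$. If $h\ge H$, then $1$, $x$, and $f_3h^s$ are all at least $y$, so $A_hx\ge y$. If $h<H$, then $A_hx\ge\beta y$. Since $y\le2\epsilon$, the same lower bounds hold for the next value of $y$. Now $y$ starts at $2\epsilon$ and ends at or below $\epsilon$. Hence, Eq. (4.2) holds with $n$ equal to the total number of fine iterations, and the same bound on the cost follows.

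### The case $q=0$

Lemma 6.1 of [CT90] asserts that, for small $\epsilon$, the mappings (5.1) take every $x\ge5\epsilon$ to a point no smaller than $4\epsilon$. Its proof needs $q>0$. For $q=0$ and $f_1=1$, the assertion is false, because $A_hx=\min\{1,f_3h^s\}$ can be arbitrarily small. The case $q=0$ is the one used in [CT90, Section 7] for the Bellman equation. Theorem 4.1 covers it without a separate argument.

### The case $q=r=0$

The restriction $q+r>0$ in Section 3 cannot be dropped. Let $q=r=0$ and $f_1=1/2$, and repeat the construction of Section 4 with $1$ in place of $2\epsilon$, both in the definition of $H$ and in Eq. (4.1). The output is then $2^{-n}$, so that $C(P,\epsilon)\ge f_2\log_2(1/\epsilon)$. For these parameters, Theorem 4.1 remains true but is not tight.
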